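\documentclass{article}
\usepackage[a4paper,left=80pt,right=80pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\hC}{\widehat{\mathcal C}}
\newcommand{\hf}{\widehat f}
\newcommand{\ha}{\widehat\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\boldsymbol\varepsilon}
\newcommand{\by}{\mathbf y}
\newcommand{\norm}[1]{\lVert #1\rVert}
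\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\CV}{CV}
\DeclareMathOperator{\GCV}{GCV}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Cross-validated ridge regression\\ has twice as many moments as the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a fixed regularization parameter, the error of kernel ridge regression has tails as heavy as those of the noise. We show that this is no longer true when the parameter is selected by ordinary leave-one-out cross-validation. The tuned estimate is bounded by a multiple of the \emph{second} largest response, so that $q$ moments of the noise give $2q$ moments of the error. For kernels of Sobolev type and every real $q>1$, we prove a nonasymptotic error bound at all confidence levels. The procedure knows neither the confidence level, the noise moments nor the smoothness of the target. Yet whenever the bound is below a fixed constant, no other choice of the parameter from the same range improves its order. In particular, the expected excess risk converges under noise of infinite variance, for which it is infinite at every fixed parameter. Generalized cross-validation can diverge in the same setting. The main tool is a self-normalized inequality for off-diagonal quadratic forms. \\
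\textbf{Keywords.} Kernel ridge regression $\bullet$ cross-validation $\bullet$ heavy tails $\bullet$ infinite variance \\
\textbf{2020 Mathematics Subject Classification.} 62G08 $\bullet$ 62G35 $\bullet$ 60E15
\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with
\[
Y=f_\star(X)+\eps ,
\]
and let $\pi$ be the law of $X$. We estimate $f_\star$ in a reproducing kernel Hilbert space $\cH$ by
\begin{equation}\label{eq:ridge}
\hf_\alpha:=\argmin_{f\in\cH}\ \frac1n\sum_{i=1}^n(Y_i-f(X_i))^2+\alpha\norm f_\cH^2 ,
\end{equation}
and measure the error in the norm $\norm\cdot_\pi$ of $L^2(\pi)$. The squared error is the \emph{excess risk}. In applications, $\alpha$ is commonly the minimizer $\ha$ of the leave-one-out squared prediction error. We ask what this step does to the tail of the error.

\paragraph{Heavy-tailed noise.}
Suppose that $\eps$ has only $q$ finite moments. Since $\hf_\alpha$ is linear in the responses, its error has no more moments than $\eps$, however large $\alpha$ is. One might expect tuning to make matters worse. The cross-validation criterion is a sum of squares. It has only $q/2$ moments, and for $q<2$ it does not even have a mean.

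\paragraph{Prior work: confidence dependent schedules.}
Mollenhauer, M\"ucke, Meunier and Gretton \cite{MMMG} show for integers $q\ge3$ that ridge regression attains the minimax rates of \cite{CDV} at every fixed confidence level $1-\delta$. Their bounds contain a term of order $\delta^{-1/q}$, which dominates in what they call the \emph{polynomial confidence regime}. There they propose a stronger regularization that depends on $\delta$, $q$ and the smoothness of $f_\star$ \cite[Corollary C.1]{MMMG}, so that each confidence level is served by a different estimator. They point to parameter choice rules depending on the confidence level as a direction for further work. Wang \cite{Wang} extends the rates to random features and misspecified models, again with a deterministic schedule.

\paragraph{Overview of contributions.}
We show that leave-one-out cross-validation makes the tail lighter, and that it removes the need to fix a confidence level.
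\begin{enumerate}[label=(\roman*)]
\item For kernels bounded away from zero, $\hf_{\ha}$ has $2q$ moments whenever the response has $q$. The factor two is exact (Theorem~\ref{thm:second} and Corollary~\ref{cor:double}).
\item For kernels of Sobolev type and every $q>1$, we bound the error of $\hf_{\ha}$ at all confidence levels (Theorem~\ref{thm:main}). The bound has no logarithmic factors. For errors below a constant it is matched by a lower bound that applies even to an oracle choice of $\alpha$ (Proposition~\ref{prop:lower}).
\item We find the exact worst-case order of the expected excess risk for every $q>1$ (Corollary~\ref{cor:mean}). It tends to zero even if the noise has infinite variance.
\item Generalized cross-validation does not share these properties. It can respond to an outlier by regularizing too little, and its error can diverge with nonvanishing probability (Proposition~\ref{prop:gcv}).
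\end{enumerate}
The reason is that a response is never used to predict itself. A single large response can therefore lower the criterion, relative to the zero estimate, only by an amount linear in its size. It spoils the predictions at the other points by a quadratic amount. Hence cross-validation accepts a large fit only if two large responses support each other.

\paragraph{Practical implications, future work and limitations.}
The procedure involves no clipping, robust loss or noise estimate. It is essential, however, that the parameter grid is unbounded above and that the whole function is penalized, including any intercept. Our quantitative results use a two-sided bound on the leverage function. This holds for Mat\'ern kernels, but it is stronger than the eigenvalue decay assumed in \cite{MMMG}. Outside the regime of the classical rate, our optimality statements compare choices of $\alpha$, and we do not claim that ridge regression competes with robust estimators. In particular, one gross outlier may still cause an error of constant order. We do not treat $V$-fold cross-validation.

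\paragraph{Other related work.}
The asymptotic optimality of leave-one-out selection among linear smoothers goes back to Li \cite{Li} and Andrews \cite{Andrews}, who assume at least four moments. Andrews also shows that generalized cross-validation can lose its optimality under heteroskedasticity. The mechanism behind Proposition~\ref{prop:gcv} is a relative of his. Selection rules under finitely many moments beyond the second are studied in \cite{Baraud,Wegkamp}, and cross-validation for ridge and kernel methods in \cite{CY,PWRT,MS}. All of these works assume a finite variance. The robustness literature stresses the sensitivity of the selected parameter to single observations \cite{CR,HLD}. In our setting, this sensitivity is what protects the estimate. Scaling a penalty with the realized noise level is the principle of the square-root Lasso \cite{BCW}. A deterministic noise-adapted ridge penalty under infinite variance is considered in \cite{Agiro}. We are not aware of an earlier result in which cross-validation increases the number of finite moments of an estimator.

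\paragraph{Structure of this paper.}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:free} contains the doubling of moments, and Section~\ref{sec:cap} the nonasymptotic bounds. Section~\ref{sec:chaos} presents the inequalities for quadratic forms on which these bounds rest. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We write $|u|$ for the Euclidean norm on $\R^n$ and $e_1,\dots,e_n$ for the standard basis. We set $\ip uv_n:=u^\top v/n$ and denote the corresponding norm by $\norm\cdot_n$. Operator norms carry no subscript. The vectors of responses and noise variables are $\by$ and $\be$, and $n\ge2$ throughout.

\subsection{Ridge regression and cross-validation}

Let $k$ be a measurable positive semidefinite kernel with separable space $\cH$ and feature map $\phi(x)=k(\cdot,x)$, normalized so that $k(x,x)\le1$. Put
\[
\cC:=\E[\phi(X)\otimes\phi(X)],\qquad \hC:=\frac1n\sum_{i=1}^n\phi(X_i)\otimes\phi(X_i),\qquad \cC_\alpha:=\cC+\alpha,\qquad \hC_\alpha:=\hC+\alpha .
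\]
Let $Sf:=(f(X_i))_{i\le n}$, $\norm f_n:=\norm{Sf}_n$ and $K:=(k(X_i,X_j))_{i,j}$. The ridge estimate computed from a vector $u\in\R^n$ and the \emph{hat matrix} are
\[
\hf_\alpha[u]:=\hC_\alpha^{-1}\frac1n\sum_{i=1}^nu_i\phi(X_i),\qquad H_\alpha:=K(K+n\alpha)^{-1}.
\]
Thus $\hf_\alpha=\hf_\alpha[\by]$, $S\hf_\alpha[u]=H_\alpha u$ and
\begin{equation}\label{eq:energy}
\alpha\norm{\hf_\alpha[u]}_\cH^2\le\norm{\hC_\alpha^{1/2}\hf_\alpha[u]}_\cH^2=\ip u{H_\alpha u}_n\le\norm u_n^2 .
\end{equation}
We set $\hf_\infty:=0$ and $H_\infty:=0$.

Let $\hf_\alpha^{-i}$ solve \eqref{eq:ridge} with the $i$-th summand deleted, and let $D_\alpha$ be the diagonal part of $H_\alpha$. By the classical leave-one-out formula \cite{GHW},
\[
\CV(\alpha):=\frac1n\sum_{i=1}^n\big(Y_i-\hf_\alpha^{-i}(X_i)\big)^2=\norm{\by-A_\alpha\by}_n^2,\qquad A_\alpha:=(I-D_\alpha)^{-1}(H_\alpha-D_\alpha).
\]
The matrix $A_\alpha$ has zero diagonal. We let $\ha$ be the smallest minimizer of $\CV$ over the grid
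\[
\cA:=\{2^j/n:\ j=0,1,2,\dots\}\cup\{\infty\}.
\]
It exists because $\CV(\alpha)\to\CV(\infty)$ as $\alpha\to\infty$. Our object of study is the error
\[
\cE:=\norm{\hf_{\ha}-f_\star}_\pi .
\]

\subsection{Distributional assumptions}

The \emph{leverage function} and the \emph{effective dimension} are
\[
\ell_\alpha(x):=\ip{\phi(x)}{\cC_\alpha^{-1}\phi(x)}_\cH,\qquad \cN(\alpha):=\tr(\cC\cC_\alpha^{-1})=\E[\ell_\alpha(X)].
\]

\begin{assumption}[Kernel]
There are $k_0>0$, $L\ge1$ and $p\in(0,1)$ such that, for all $x,x'$,
\begin{gather}
|k(x,x')|\ge k_0,\tag{POS}\label{POS}\\
L^{-1}\alpha^{-p}\le\ell_\alpha(x)\le L\alpha^{-p}\quad\text{for all }\alpha\in(0,1].\tag{LEV}\label{LEV}
\end{gather}
\end{assumption}

Both conditions hold for Mat\'ern kernels on $[0,1]^d$ if $\pi$ has a density bounded away from zero and infinity, see Appendix~\ref{app:matern}.

\begin{assumption}[Noise]
There are a real $q>1$ and $Q,\sigma_0>0$ such that almost surely
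\begin{equation}
\E[\eps\mid X]=0,\qquad \E[|\eps|^q\mid X]\le Q,\qquad \E[\min\{\eps^2,1\}]\ge\sigma_0^2 .\tag{MOM}\label{MOM}
\end{equation}
\end{assumption}

The last condition holds for some $\sigma_0$ unless the noise vanishes, and we use it only for $q\ge2$. The noise may be skewed and may depend on $X$. In examples, we say that $\eps$ has \emph{tail index} $\theta>0$ if it is symmetric, independent of $X$, and $t^\theta\,\P[|\eps|>t]$ has a positive finite limit as $t\to\infty$. Student's distribution with $\theta$ degrees of freedom is of this kind.

\begin{assumption}[Smoothness]
There are $\nu\in[1/2,1]$ and $R>0$ such that
\begin{equation}
f_\star=\cC^{\nu-1/2}h\quad\text{for some $h\in\cH$ with }\norm h_\cH\le R.\tag{SRC}\label{SRC}
\end{equation}
\end{assumption}

This is the source condition of \cite{MMMG}, written in $\cH$. Larger values of $\nu$ are contained in the case $\nu=1$. We abbreviate
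\[
\gamma:=1+\frac p{2\nu}\in(1,2),\qquad t_n:=n^{-\frac1\gamma\left(1-\frac1{\min\{q,2\}}\right)} .
\]
For $q\ge2$, $t_n=n^{-\nu/(2\nu+p)}$ is the classical minimax rate. The positive constants $c,C,n_0$ may change from line to line. They depend only on $k$, $\pi$ and the parameters in the assumptions.

\section{Capacity-free bound: doubling of moments}\label{sec:free}

Our first result is deterministic. Let $|Y|_{(2)}$ be the second largest of $|Y_1|,\dots,|Y_n|$.

\begin{theorem}[Second largest response]\label{thm:second}
Suppose that
\[
\rho:=\min_i\Big(\frac1{n-1}\sum_{j\ne i}k(X_i,X_j)^2\Big)^{1/2}>0 .
\]
Then for all $\by\in\R^n$ and all $\alpha\in[1/n,\infty]$ with $\CV(\alpha)\le\CV(\infty)$, in particular for $\alpha=\ha$,
\[
\norm{\hf_\alpha}_\cH\le\frac{31\,n}\rho\,|Y|_{(2)} .
\]
\end{theorem}

The condition $\rho>0$ cannot be dropped. If $k(X_i,X_j)=0$ for all $j\ne i$, then $Y_i$ adds the same amount to every $\CV(\alpha)$, and $\ha$ does not react to it.

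\begin{corollary}[Doubling of moments]\label{cor:double}
Let \eqref{POS} hold.
\begin{enumerate}[label=(\roman*)]
\item For every $q>0$, we have $\E\norm{\hf_{\ha}}_\cH^{2q}\le(31n/k_0)^{2q}\,n^2\,(\E|Y|^q)^2$.
\item Let $f_\star$ be bounded and let $\eps$ have tail index $\theta$. For each fixed $n$,
\[
0<\liminf_{t\to\infty}t^{2\theta}\,\P[\cE>t]\le\limsup_{t\to\infty}t^{2\theta}\,\P[\cE>t]<\infty .
\]
In contrast, $\E\norm{\hf_\alpha-f_\star}_\pi^\theta=\infty$ for every $\alpha\in(0,\infty)$ that is deterministic or depends only on the covariates.
\end{enumerate}
\end{corollary}

For Cauchy noise, for instance, the error has no mean at any fixed $\alpha$, while the cross-validated error has all moments of order below two.

\section{Capacity dependent bound and optimality}\label{sec:cap}

The constant in Theorem~\ref{thm:second} grows with $n$, so the theorem describes only the far tail. We now describe the whole distribution. The first step shows that cross-validation achieves the usual bias--variance tradeoff with the \emph{realized} noise level $\widehat\sigma^2:=\norm\be_n^2$ in place of the variance.

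\begin{proposition}[Oracle inequality]\label{prop:oracle}
Let \eqref{LEV}, \eqref{MOM} and \eqref{SRC} hold and let $n\ge n_0$. There are a random variable $Z\ge0$ and an event $\Omega_n$, determined by the covariates, with $\P[\Omega_n^c]\le2\exp(-n^{(1-p)/2})$, such that on $\Omega_n$
\begin{equation}\label{eq:oracle}
\cE^2\le C\inf_{\beta\ge1/n}\Big\{\beta^2\norm{\cC_\beta^{-1/2}f_\star}_\cH^2+\frac{\widehat\sigma^2\cN(\beta)}n\Big\}+CZ .
\end{equation}
The remainder satisfies
\begin{equation}\label{eq:Ztail}
\P[\Omega_n,\ Z>t^2]\le Cn^{1-q}\min\{t^{-q},t^{-2q}\}\qquad\text{for all }t\ge t_n .
\end{equation}
\end{proposition}

Together with Theorem~\ref{thm:second}, which controls the estimate outside $\Omega_n$, this gives our main bound.

\begin{theorem}[All confidence levels]\label{thm:main}
Let \eqref{POS}, \eqref{LEV}, \eqref{MOM} and \eqref{SRC} hold. For all $n\ge2$ and $t\ge Ct_n$,
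\begin{equation}\label{eq:main}
\P[\cE>t]\le Cn^{1-q}\min\{t^{-\gamma q},t^{-2q}\}.
\end{equation}
Consequently, for every $\delta\in(0,1)$, with confidence $1-\delta$,
\[
\cE\le C\max\left\{n^{-\frac\nu{2\nu+p}},\ \min\left\{\Big(\frac1{\delta n^{q-1}}\Big)^{\frac1{\gamma q}},\Big(\frac1{\delta n^{q-1}}\Big)^{\frac1{2q}}\right\}\right\}.
\]
\end{theorem}

\paragraph{Confidence regimes.}
There are three regimes, and the exponent $1/q$ of a fixed regularization appears in none of them.
\begin{itemize}
\item For $\delta\ge n^{1-q/2}$, which requires $q>2$, the bound is the minimax rate with a constant independent of $\delta$.
\item For $n^{1-q}\le\delta\le n^{1-q/2}$, the bound grows like $\delta^{-1/(\gamma q)}$. Formally setting $p=1$ gives the exponent obtained in \cite[Corollary C.1]{MMMG} from a schedule tailored to $\delta$, $q$ and $\nu$.
\item For $\delta<n^{1-q}$, the bound exceeds a constant and grows like $\delta^{-1/(2q)}$, in line with Corollary~\ref{cor:double}.
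\end{itemize}
The last regime is of little interest for confidence bounds. It is, however, the reason why the excess risk is integrable for every $q>1$.

\begin{corollary}[Expected excess risk]\label{cor:mean}
Under the assumptions of Theorem~\ref{thm:main}, we have $\E[\cE^2]\le C(t_n^2+n^{1-q})$. That is,
\[
\E[\cE^2]\le C\begin{cases}
n^{-\frac{2\nu}{2\nu+p}},& q\ge2,\\[2pt]
n^{-\frac{4\nu}{2\nu+p}\cdot\frac{q-1}q},&\frac{4\nu}{2\nu+p}\le q\le2,\\[2pt]
n^{-(q-1)},&1<q\le\frac{4\nu}{2\nu+p}.
\end{cases}
\]
\end{corollary}

The next result shows that knowledge of $f_\star$ and of the realized noise would not help in choosing $\alpha$.

\begin{proposition}[Lower bound for every parameter choice]\label{prop:lower}
Let \eqref{LEV} hold and let $q>1$, $n\ge n_0$ and $t_n\le t\le c$. There are $f_\star$ satisfying \eqref{SRC} and symmetric noise, independent of $X$ and satisfying \eqref{MOM} with $Q=2$ and $\sigma_0=1$, such that
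\[
\P\Big[\norm{\hf_\alpha-f_\star}_\pi>t\ \text{ for all }\alpha\in[1/n,\infty]\Big]\ge c\,n^{1-q}\,t^{-\gamma q}.
\]
\end{proposition}

\begin{remark}[Optimality]
Proposition~\ref{prop:lower} matches \eqref{eq:main} for $Ct_n\le t\le c$. For $q\le2$, the choices $t=t_n$ and $t=c$ show that every rule with values in $[1/n,\infty]$ has worst-case expected excess risk at least $c(t_n^2+n^{1-q})$. For $q>2$, the order $t_n^2$ is the minimax lower bound \cite{CDV}. Hence all three rates in Corollary~\ref{cor:mean} are sharp.
\end{remark}

\paragraph{Generalized cross-validation.}
Replacing the diagonal entries of $H_\alpha$ by their average gives the criterion
\[
\GCV(\alpha):=\frac{\norm{\by-H_\alpha\by}_n^2}{(1-\tr(H_\alpha)/n)^2}
\]
of \cite{GHW}. Let $\widetilde\alpha$ be its smallest minimizer over $\cA$. A response with large leverage now contributes to its own prediction.

\begin{proposition}[Divergence of generalized cross-validation]\label{prop:gcv}
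Let \eqref{LEV} and \eqref{SRC} hold. Suppose that there is a set $B$ with $\pi(B)>0$ on which $\ell_\alpha\ge100\,\cN(\alpha)$ for all small $\alpha$. Let $\eps$ have tail index $\theta\in(1,\frac2{2-p})$. Then $p+2/\theta-2>0$, and for some $c>0$,
\[
\liminf_{n\to\infty}\P\Big[\norm{\hf_{\widetilde\alpha}-f_\star}_\pi^2\ge c\,n^{p+2/\theta-2}\Big]>0 .
\]
\end{proposition}

Every Mat\'ern kernel satisfies these hypotheses for a suitable design density with two values, see Appendix~\ref{app:matern}. For the same data and the same grid, Corollary~\ref{cor:mean} gives $\E[\cE^2]\to0$.

\section{Off-diagonal quadratic forms with heavy tails}\label{sec:chaos}

The criterion is quadratic in the noise. After subtracting $\widehat\sigma^2$, its diagonal part is nonnegative and has the order of the realized variance of the estimate. This part needs no concentration. We only have to show that it dominates the off-diagonal part, up to a small remainder.

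\begin{proposition}[Off-diagonal forms]\label{prop:chaos}
Let $\eps_1,\dots,\eps_n$ be independent and centered with $\E|\eps_i|^q\le1$. Let $G$ be a symmetric matrix with zero diagonal such that $\norm G\le1$ and $\max_j|Ge_j|^2\le N/n$, where $0<N\le n$. The following bounds hold with constants depending only on $q$.
\begin{enumerate}[label=(\roman*)]
\item If $q\ge2$, then for all $x>0$,
\[
\P\big[|\be^\top G\be|>x\big]\le C\,n^{1-q/2}\Big(\frac{\sqrt N}x\Big)^q+C\exp\Big(-\frac{cx}{\sqrt N}\Big).
\]
\item If $1<q<2$ and $s_0:=n^{1/q-1}$, then for all $\eta>0$ and $t\ge s_0$,
\[
\P\Big[|\be^\top G\be|>\eta\Big(\frac Nn|\be|^2+nt^2\Big)\Big]\le\frac C{\eta^2}\min\Big\{\Big(\frac{s_0}t\Big)^2,\ N^{q-1}\Big(\frac{s_0}t\Big)^{2q}\Big\}.
\]
\end{enumerate}
\end{proposition}

Part (i) follows from decoupling and two applications of the Fuk--Nagaev inequality. In part (ii), the random threshold makes the first bound independent of $N$. We write the reciprocal of the threshold as a Laplace integral, a standard device for self-normalized sums (see e.g.\ \cite{GGM}). This reduces the claim to a second moment computation under a tilted product measure. Since the noise need not be symmetric, the tilt creates a drift, which we bound by means of the normalizing constant of the tilt.

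\begin{thebibliography}{99}
\bibitem{MMMG} M. Mollenhauer, N. M\"ucke, D. Meunier and A. Gretton. Regularized least squares learning with heavy-tailed noise is minimax optimal. arXiv:2505.14214, 2025.
\bibitem{CDV} A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7:331--368, 2007.
\bibitem{Wang} C. Wang. On the optimality of random features under general conditions: misspecified cases and robust learning. arXiv:2610.18333, 2026.
\bibitem{Li} K.-C. Li. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. \emph{Ann. Statist.} 15:958--975, 1987.
\bibitem{Andrews} D. W. K. Andrews. Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. \emph{J. Econometrics} 47:359--377, 1991.
\bibitem{Baraud} Y. Baraud. Model selection for regression on a fixed design. \emph{Probab. Theory Related Fields} 117:467--493, 2000.
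\bibitem{Wegkamp} M. Wegkamp. Model selection in nonparametric regression. \emph{Ann. Statist.} 31:252--273, 2003.
\bibitem{CY} A. Caponnetto and Y. Yao. Cross-validation based adaptation for regularization operators in learning theory. \emph{Anal. Appl.} 8:161--183, 2010.
\bibitem{PWRT} P. Patil, Y. Wei, A. Rinaldo and R. J. Tibshirani. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. \emph{AISTATS}, 2021.
\bibitem{MS} T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.
\bibitem{CR} E. Cantoni and E. Ronchetti. Resistant selection of the smoothing parameter for smoothing splines. \emph{Stat. Comput.} 11:141--146, 2001.
\bibitem{HLD} K. H. Hellton, C. Lingj\ae rde and R. De Bin. Influence of single observations on the choice of the penalty parameter in ridge regression. arXiv:1911.03662, 2019.
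\bibitem{BCW} A. Belloni, V. Chernozhukov and L. Wang. Pivotal estimation via square-root Lasso in nonparametric regression. \emph{Ann. Statist.} 42:757--788, 2014.
\bibitem{Agiro} C. Agiropoulos. The conjugate domain dichotomy: exact risk of M-estimators under infinite-variance noise in high dimensions. arXiv:2603.28359, 2026.
\bibitem{GHW} G. H. Golub, M. Heath and G. Wahba. Generalized cross-validation as a method for choosing a good ridge parameter. \emph{Technometrics} 21:215--223, 1979.
\bibitem{GGM} E. Gin\'e, F. G\"otze and D. M. Mason. When is the Student $t$-statistic asymptotically standard normal? \emph{Ann. Probab.} 25:1514--1531, 1997.
\bibitem{FS} S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{J. Mach. Learn. Res.} 21(205):1--38, 2020.
\bibitem{EL} U. Einmahl and D. Li. Characterization of LIL behavior in Banach space. \emph{Trans. Amer. Math. Soc.} 360:6677--6693, 2008.
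\bibitem{dlPM} V. H. de la Pe\~na and S. J. Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate $U$-statistics. \emph{Ann. Probab.} 23:806--816, 1995.
\bibitem{PBV} E. Pauwels, F. Bach and J.-P. Vert. Relating leverage scores and density using regularized Christoffel functions. \emph{NeurIPS}, 2018.
\end{thebibliography}

\appendix
\part*{Appendices}

Appendix~\ref{app:proofs} proves the results of Sections~\ref{sec:free} and~\ref{sec:cap}. Appendix~\ref{app:conc} states the three concentration results that we quote and proves Proposition~\ref{prop:chaos}. Appendix~\ref{app:matern} verifies the assumptions for Mat\'ern kernels.

\section{Proofs}\label{app:proofs}

We omit the subscript $\alpha$ on matrices where possible. Write $P:=(I-D)^{-1}$ and $H^\circ:=H-D$, so that $A=PH^\circ$. Let $\alpha\ge1/n$. Since $n\hC\succeq\phi(X_j)\otimes\phi(X_j)$, we have
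\[
H_{jj}=\ip{\phi(X_j)}{(n\hC_\alpha)^{-1}\phi(X_j)}_\cH\le\frac1{1+n\alpha}\le\frac12 .
\]
The matrix $H^\circ$ is symmetric with $\norm{H^\circ}\le1$. Therefore
\begin{equation}\label{eq:basic}
I\preceq P\preceq2I,\qquad\norm A\le2,\qquad|H^\circ e_j|\le|Ae_j|\le2|H^\circ e_j|,\qquad|A^\top e_j|\le2|H^\circ e_j| .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:second}}

We may assume that $\lambda:=n\alpha\in[1,\infty)$. Choose $i$ with $|Y_i|$ maximal and write $\by=Y_ie_i+z$. Then $|z|\le\sqrt{n-1}\,|Y|_{(2)}$.

\paragraph{Effect of $Y_i$ on the other predictions.}
Put $w:=|A\by|$ and $m:=|Y_i|\,|Ae_i|$, so that $m\le w+2|z|$. The inequality $\CV(\alpha)\le\CV(\infty)$ reads $w^2\le2\by^\top A\by$. Using $A_{ii}=0$ and \eqref{eq:basic}, we get
\[
w^2\le2Y_i(Az)_i+2z^\top A\by\le4m|z|+2w|z|\le6w|z|+8|z|^2 .
\]
Hence $w\le8|z|$ and $m\le10|z|$.

\paragraph{Bounding $|Ae_i|$ from below.}
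We have $(K+\lambda)(I-H)e_i=\lambda e_i$ and $(I-H)e_i=(1-H_{ii})e_i-H^\circ e_i$. For $j\ne i$, the $j$-th coordinate of $(K+\lambda)H^\circ e_i$ therefore equals $(1-H_{ii})K_{ji}$. As $\norm K\le n$, it follows that
\[
(n+\lambda)|Ae_i|\ge|(K+\lambda)H^\circ e_i|\ge\tfrac12\rho\sqrt{n-1}.
\]

\paragraph{Collecting the terms.}
The two steps give $|Y_i|\le20(n+\lambda)|Y|_{(2)}/\rho$. Moreover, $\norm{\hf_\alpha[e_i]}_\cH\le1/\lambda$, and $\norm{\hf_\alpha[z]}_\cH\le|z|$ by \eqref{eq:energy}. Since $\lambda\ge1$, $\rho\le1$ and $n\ge2$,
\[
\norm{\hf_\alpha}_\cH\le\Big(\frac{20(n+1)}\rho+\sqrt n\Big)|Y|_{(2)}\le\frac{31n}\rho|Y|_{(2)} .
\]

\subsection{Proof of Corollary~\ref{cor:double}}

Under \eqref{POS} we have $\rho\ge k_0$. Part (i) follows from $|Y|_{(2)}^{2q}\le\sum_{i<j}|Y_i|^q|Y_j|^q$. The upper bound in (ii) follows from $\P[|Y|_{(2)}>t]\le n^2\,\P[|Y|>t]^2$.

Almost surely, all $\phi(X_i)$ are orthogonal to $\ker\cC$, so that $\norm\cdot_\pi$ is a norm on their span. Fix such covariates. For finite $\alpha$, we then have $\norm{\hf_\alpha[u]}_\pi>0$ whenever $u^\top Ku>0$. Taking $u=e_1$ and conditioning on $\eps_2,\dots,\eps_n$ shows that $\E\norm{\hf_\alpha-f_\star}_\pi^\theta=\infty$.

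For the lower bound in (ii), let $u:=e_1+\operatorname{sign}(K_{12})e_2$, which satisfies $u^\top Ku>0$. As $\lambda=n\alpha\to\infty$, we have $H=K/\lambda+O(\lambda^{-2})$, and so
\[
|u-Au|^2=|u|^2-4|K_{12}|/\lambda+O(\lambda^{-2}).
\]
Thus $\infty$ does not minimize the criterion for the data $u$. The criterion is jointly continuous in $\alpha\in\cA$ and the data. Hence there is a cube $U$ centered at $u$ on which $\ha$ takes only finitely many values, all finite. After shrinking $U$, we have $\norm{\hf_{\ha}}_\pi\ge a$ for all data in $U$, with some $a>0$. Since $\ha$ is invariant under scaling of the data, $\by\in TU$ implies $\cE\ge aT-\norm{f_\star}_\pi$. The conditional probability of $\{\by\in TU\}$ is asymptotic to a positive multiple of $T^{-2\theta}$ as $T\to\infty$. Fatou's lemma with respect to the covariates completes the proof.

\subsection{Proof of Proposition~\ref{prop:oracle}}

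Define
\[
N_\alpha:=\min\{\alpha^{-p},\alpha^{-2}\},\qquad s:=\frac{\widehat\sigma}{\sqrt n}=\frac{|\be|}n,\qquad V_\alpha:=N_\alpha s^2,\qquad V_\infty:=0 .
\]
For $\alpha\ge1$, we have $\ell_1/\alpha\le\ell_\alpha\le1/\alpha$. With \eqref{LEV}, this shows that $\ell_\alpha(x)$ and $\cN(\alpha)$ are both of order $\min\{\alpha^{-p},\alpha^{-1}\}$ for all $\alpha>0$. In particular,
\begin{equation}\label{eq:NN}
c\,\frac{\cN(\alpha)}{n\alpha}\le N_\alpha\le C\cN(\alpha)\qquad\text{for }\alpha\ge1/n .
\end{equation}

\subsubsection{The design event}

Let $\eta_n:=n^{-(1-p)/5}$, and let $\Omega_n$ be the event that
\begin{equation}\label{eq:design}
\big|\norm f_n^2-\norm f_\pi^2\big|\le\eta_n\big(\norm f_\pi^2+\norm f_\cH^2/n\big)\qquad\text{for all }f\in\cH .
\end{equation}
Apply Proposition~\ref{prop:bern} to $\xi=\cC_{1/n}^{-1/2}\phi(X)\otimes\cC_{1/n}^{-1/2}\phi(X)$ with $b=Ln^p$, $W=Ln^p\,\cC\cC_{1/n}^{-1}$ and $\tau=n^{(1-p)/2}$. The resulting deviation is at most $Cn^{-(1-p)/4}\sqrt{\log n}\le\eta_n$ for $n\ge n_0$. This proves the bound on $\P[\Omega_n^c]$. From now on we work on $\Omega_n$ with $n\ge n_0$. Then
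\begin{equation}\label{eq:equiv}
\tfrac12\cC_\alpha\preceq\hC_\alpha\preceq2\cC_\alpha\qquad\text{for all }\alpha\ge1/n .
\end{equation}

The next lemma says that every response has about as much influence on the leave-one-out predictions as it has on the full fit.

\begin{lemma}\label{lem:columns}
There is a constant $c_0>0$ such that, for all $\alpha\in[1/n,\infty)$ and all $j$,
\[
\frac{\ell_\alpha(X_j)}{2n}\le H_{jj}\le\frac{2\ell_\alpha(X_j)}n,\qquad H_{jj}^2\le Cn^{p-1}\frac{N_\alpha}n,
\]
and both $|He_j|^2$ and $|Ae_j|^2$ lie between $c_0N_\alpha/n$ and $CN_\alpha/n$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:equiv}. It implies the second, because $\ell_\alpha^2\le L^2n^pN_\alpha$. Next,
\[
F(\alpha):=n|H_\alpha e_j|^2=\ip{\phi(X_j)}{\hC\hC_\alpha^{-2}\phi(X_j)}_\cH\le\min\{2\ell_\alpha(X_j),\alpha^{-2}\}\le CN_\alpha .
\]
For a lower bound, choose $a>1$ with $a^{1-p}/(2L)\ge2L+1$. For all $\mu\ge0$,
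\[
\frac{a\mu}{(\mu+\alpha)^2}\ge\frac{(a-1)\mu}{(\mu+a\alpha)(\mu+\alpha)}=\frac a{\mu+a\alpha}-\frac1{\mu+\alpha}.
\]
For $\alpha\le1/a$, the spectral theorem and \eqref{eq:equiv} therefore give
\[
aF(\alpha)\ge\tfrac a2\ell_{a\alpha}(X_j)-2\ell_\alpha(X_j)\ge\alpha^{-p}.
\]
We may assume $n\ge a$. Since $\alpha^2F(\alpha)$ is nondecreasing, we also get $F(\alpha)\ge c\alpha^{-2}$ for $\alpha\ge1/a$. Hence $F(\alpha)\ge cN_\alpha$ throughout. The bounds on $|Ae_j|$ follow from \eqref{eq:basic}, the identity $|H^\circ e_j|^2=|He_j|^2-H_{jj}^2$ and $n^{p-1}\to0$.
\end{proof}

\subsubsection{Bounding the quadratic terms}

Let $\eta:=\min\{c_0/10,1/L\}$ and define
\begin{equation}\label{eq:Z}
Z:=\sup_{\alpha\in\cA\setminus\{\infty\}}\ \max_{M\in\{A_\alpha,\,A_\alpha^\top A_\alpha,\,H_\alpha,\,H_\alpha^2\}}\Big(\Big|\frac1n\sum_{i\ne j}M_{ij}\eps_i\eps_j\Big|-\eta V_\alpha\Big)_+ .
\end{equation}
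Lemma~\ref{lem:columns} determines the diagonals of these four matrices up to constants. For all $\alpha\in\cA$, we obtain
\begin{gather}
0.9c_0V_\alpha-Z\le\norm{A\be}_n^2\le CV_\alpha+Z,\qquad|\ip\be{A\be}_n|\le0.1c_0V_\alpha+Z,\label{eq:QA}\\
cV_\alpha-Z\le\norm{H\be}_n^2\le CV_\alpha+Z,\qquad\ip\be{H\be}_n\le C\cN(\alpha)s^2+Z.\label{eq:QH}
\end{gather}
The two quantities bounded in \eqref{eq:QH} are nonincreasing in $\alpha$. After changing the constants, \eqref{eq:QH} therefore holds for all $\alpha\ge1/n$.

We split the error as $\hf_\alpha-f_\star=b_\alpha+g_\alpha$, where
\[
b_\alpha:=-\alpha\hC_\alpha^{-1}f_\star,\qquad b_\infty:=-f_\star,\qquad g_\alpha:=\hf_\alpha[\be].
\]
We have $\norm{g_\alpha}_n=\norm{H\be}_n$. By \eqref{eq:energy}, \eqref{eq:QH} and \eqref{eq:NN}, we also have $\norm{g_\alpha}_\cH^2/n\le CV_\alpha+Z$. Since $\eta_n\to0$, \eqref{eq:design} yields
\begin{equation}\label{eq:g}
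cV_\alpha-CZ\le\norm{g_\alpha}_\pi^2\le C(V_\alpha+Z)\qquad\text{for all }\alpha\ge1/n .
\end{equation}

\subsubsection{Bounding the criterion}

We have $I-A=P(I-H)$ and $(I-H)Sf_\star=-Sb_\alpha$. Hence
\begin{equation}\label{eq:CVsplit}
\CV(\alpha)-\widehat\sigma^2=\norm{A\be+PSb_\alpha}_n^2-2\ip\be{A\be}_n-2\ip\be{PSb_\alpha}_n .
\end{equation}
Fix a finite $\beta\in\cA$ and put
\[
B_\beta:=\beta\norm{\cC_\beta^{-1/2}f_\star}_\cH,\qquad U^2:=B_\beta^2+\cN(\beta)s^2+Z,\qquad R_\alpha:=\norm{b_\alpha}_n^2+V_\alpha .
\]

\paragraph{Bounding the bias.}
Let $r_\alpha(\mu):=\alpha/(\mu+\alpha)$ and $r_\infty:=1$, so that $b_\alpha=-r_\alpha(\hC)f_\star$. By \eqref{eq:equiv}, $\norm{\hC_\beta^{1/2}b_\beta}_\cH^2\le2B_\beta^2$. For $\alpha\le\beta$ we have $r_\alpha\le r_\beta$. For arbitrary $\alpha$, we use $\mu+\beta\le2\mu$ if $\mu\ge\beta$, and $r_\alpha(\mu)\le1\le2r_\beta(\mu)$ if $\mu<\beta$. This gives
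\begin{equation}\label{eq:bias}
\norm{b_\alpha}_n^2\le2B_\beta^2\quad\text{for }\alpha\le\beta,\qquad\norm{\hC_\beta^{1/2}b_\alpha}_\cH^2\le2\norm{b_\alpha}_n^2+8B_\beta^2\quad\text{for all }\alpha .
\end{equation}

\paragraph{Bounding the linear term.}
Let $\Delta:=\frac1n\sum_i\eps_i\phi(X_i)$. By \eqref{eq:QH}, $\norm{\hC_\beta^{-1/2}\Delta}_\cH^2=\ip\be{H_\beta\be}_n\le CU^2$. With \eqref{eq:bias}, we get
\[
|\ip\be{Sb_\alpha}_n|=|\ip\Delta{b_\alpha}_\cH|\le CU(\norm{b_\alpha}_n+U).
\]
By Lemma~\ref{lem:columns}, $\norm{(P-I)\be}_n^2\le4\widehat\sigma^2\max_jH_{jj}^2\le Cn^{p-1}V_\alpha$. Consequently,
\begin{equation}\label{eq:linear}
|\ip\be{PSb_\alpha}_n|\le CU(\norm{b_\alpha}_n+U)+Cn^{(p-1)/2}R_\alpha .
\end{equation}

\paragraph{Bounding the square.}
For $\alpha\le\beta$, we have $\norm{PSb_\alpha}_n\le CU$ by \eqref{eq:bias}. For $\alpha\ge\beta$, we have $\norm{A\be}_n\le CU$ by \eqref{eq:QA}, because $V_\alpha\le V_\beta\le CU^2$. Any two vectors satisfy $\norm{u+v}_n^2\ge\frac12(\norm u_n^2+\norm v_n^2)-2\min\{\norm u_n^2,\norm v_n^2\}$. Thus
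\begin{equation}\label{eq:square}
\norm{A\be+PSb_\alpha}_n^2\ge0.45c_0V_\alpha+\tfrac12\norm{b_\alpha}_n^2-CU^2 .
\end{equation}

\paragraph{Collecting the terms.}
Insert \eqref{eq:QA}, \eqref{eq:linear} and \eqref{eq:square} into \eqref{eq:CVsplit}, and apply Young's inequality to $U\norm{b_\alpha}_n$. For $n\ge n_0$, this yields
\[
\CV(\alpha)-\widehat\sigma^2\ge cR_\alpha-CU^2\qquad\text{for all }\alpha\in\cA .
\]
At $\alpha=\beta$ we have $R_\beta\le CU^2$, and each of the three terms in \eqref{eq:CVsplit} is at most $CU^2$ in absolute value. From $\CV(\ha)\le\CV(\beta)$ we conclude that $R_{\ha}\le CU^2$. Finally, \eqref{eq:equiv}, \eqref{eq:bias} and \eqref{eq:g} give
\[
\cE^2\le4\norm{\hC_\beta^{1/2}b_{\ha}}_\cH^2+2\norm{g_{\ha}}_\pi^2\le CU^2 .
\]
Rounding an arbitrary $\beta\ge1/n$ up to the grid at most doubles $B_\beta$ and does not increase $\cN(\beta)$. This proves \eqref{eq:oracle}.

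\subsubsection{Bounding the remainder $Z$}

Condition on covariates in $\Omega_n$. The noise variables are then independent and centered, with $q$-th moments at most $Q$. Symmetrize a matrix $M$ from \eqref{eq:Z} and delete its diagonal. By \eqref{eq:basic} and Lemma~\ref{lem:columns}, a fixed multiple $G$ of the result satisfies the hypotheses of Proposition~\ref{prop:chaos} with $N=N_\alpha\le n$. If $Z>t^2$, then for some $\alpha$ and one of the four matrices $G$,
\begin{equation}\label{eq:exceed}
|\be^\top G\be|>c\,(N_\alpha\widehat\sigma^2+nt^2).
\end{equation}
We take a union bound. The sums below are controlled by the fact that $N_\alpha$ decreases along the grid by a factor of at least $2^p$ in each step. Rescaling the noise by $Q^{1/q}$ only changes constants.

\paragraph{The case $q\ge2$.}
Let $x_\alpha:=\sqrt{N_\alpha}/(N_\alpha+nt^2)$. Summing geometric series and using $N_\alpha\le n$, we find for every $m>0$ that
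\[
\sum_\alpha x_\alpha^m\le C_m\,\omega^m,\qquad\omega:=n^{-1/2}\min\{t^{-1},t^{-2}\}.
\]
If $t\ge1$, the threshold in \eqref{eq:exceed} is at least $c(N_\alpha+nt^2)$. If $t<1$, the same is true outside the event $\{\widehat\sigma^2<\sigma_0^2/2\}$. By Chernoff's bound for $\sum_i\min\{\eps_i^2,1\}$, this event has unconditional probability at most $\exp(-n\sigma_0^2/8)\le Cn^{1-q}$. Proposition~\ref{prop:chaos}(i) and $e^{-c/x}\le C_mx^m$ bound the remaining probability by
\[
Cn^{1-q/2}\omega^q+C_m\omega^m .
\]
The first term is the right hand side of \eqref{eq:Ztail}. For $t\ge t_n$ we have $\omega\le n^{-(1-1/\gamma)/2}$, so the first term absorbs the second for a sufficiently large fixed $m$.

\paragraph{The case $1<q<2$.}
Here $t\ge t_n=s_0^{1/\gamma}\ge s_0$, so Proposition~\ref{prop:chaos}(ii) applies. Summing its second bound gives
\[
Cn^{q-1}(s_0/t)^{2q}=Cn^{1-q}t^{-2q}.
\]
Alternatively, use the first bound at the $O(\log n)$ grid points $\alpha\le1$ and the second bound at the others. This gives $C(s_0/t)^2\log n$. Since $s_0/t\le s_0^{1-1/\gamma}$, which is a negative power of $n$, and since $q<2$, the last expression is at most $C(s_0/t)^q=Cn^{1-q}t^{-q}$. This proves \eqref{eq:Ztail}.

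\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:mean}}

\paragraph{Outside the design event.}
Under \eqref{SRC}, $|f_\star|\le R$. Conditionally on the covariates, the proof of Corollary~\ref{cor:double}(i) shows that $\E[\cE^{2q}\mid X_1,\dots,X_n]\le Cn^{2q+2}$. This proves both results for $n<n_0$. For $n\ge n_0$, it gives
\[
\E\big[(1+\cE^{2q})\mathbf 1_{\Omega_n^c}\big]\le Cn^{2q+2}\,\P[\Omega_n^c]\le Cn^{1-q}.
\]
Thus $\Omega_n^c$ contributes at most $Cn^{1-q}\min\{1,t^{-2q}\}$ to $\P[\cE>t]$ and at most $Cn^{1-q}$ to $\E[\cE^2]$.

\paragraph{On the design event.}
By \eqref{SRC} and $\norm\cC\le1$, we have $B_\beta^2\le R^2\min\{\beta^{2\nu},\beta\}$. In \eqref{eq:oracle}, take $\beta=\max\{s^{2/(2\nu+p)},1/n\}$ if $s\le1$, and $\beta=s$ if $s>1$. We obtain
\begin{equation}\label{eq:path}
\cE^2\le C\big(\min\{s^{2/\gamma},s\}+n^{-1}+Z\big)\qquad\text{on }\Omega_n .
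\end{equation}

\paragraph{The tail bound.}
We claim that
\begin{equation}\label{eq:stail}
\P[s>y]\le Cn^{1-q}y^{-q}\qquad\text{for }y\ge4Q^{1/q}n^{-1/2}.
\end{equation}
For $q\le2$, this follows from $|\be|^q\le\sum_i|\eps_i|^q$. For $q>2$, apply Proposition~\ref{prop:fn} to the vectors $\eps_ie_i$, for which $\E|\be|\le Q^{1/q}\sqrt n$ and $\Lambda\le Q^{2/q}$. This gives $\P[|\be|>ny]\le Cn(ny)^{-q}+\exp(-c(ny)^2)$, which implies \eqref{eq:stail}.

Let $t\ge Ct_n$ with $C$ large. By \eqref{eq:path}, the event $\Omega_n\cap\{\cE>t\}$ implies that $s>c\max\{t^\gamma,t^2\}$ or $Z>ct^2$. Since $t_n^\gamma\ge n^{-1/2}$, both \eqref{eq:stail} and \eqref{eq:Ztail} apply, and \eqref{eq:main} follows. Solving for $t$ gives the confidence bound.

\paragraph{The expectation.}
Integrating \eqref{eq:Ztail} and using $2q>2$ gives $\E[Z\mathbf 1_{\Omega_n}]\le C(t_n^2+n^{1-q})$. With $\bar q:=\min\{q,2\}$, we have $\E[s^{\bar q}]\le Cn^{1-\bar q}$. If $2/\gamma\le\bar q$, Jensen's inequality yields $\E[s^{2/\gamma}]\le Ct_n^2$. Otherwise $1<q<2/\gamma$, and $\min\{s^{2/\gamma},s\}\le s^q$ has expectation at most $Cn^{1-q}$. Corollary~\ref{cor:mean} now follows from \eqref{eq:path}.

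\subsection{Proof of Proposition~\ref{prop:lower}}

\paragraph{The target.}
There is a constant $a>1$ such that $\cC$ has an eigenvalue in $[\beta,a^2\beta]$ whenever $a^2\beta\le1$. Indeed, if there is none, a termwise comparison gives
\[
\cN(a\beta)\le2\cN(a^2\beta)+\tfrac2a\cN(\beta),
\]
which contradicts \eqref{LEV} for large $a$. Take $\beta=(2t/R)^{1/\nu}$, such an eigenvalue $\mu$, and an eigenfunction $\xi$ with $\norm\xi_\pi=1$. Then $\norm\xi_\cH^2=1/\mu$, and $f_\star:=2t\xi$ satisfies \eqref{SRC}. As $t\ge t_n\ge n^{-\nu/(2\nu+p)}$, we have $\mu\ge1/n$ for $n\ge n_0$. On $\Omega_n$, \eqref{eq:equiv} gives
\[
\norm{\hC_\mu^{1/2}b_\alpha}_\cH^2\le\norm{\hC_\mu^{1/2}f_\star}_\cH^2\le16t^2 .
\]
Hence $\norm{f_\star}_n\le4t$, and $\norm{b_\alpha}_\pi\le6t$ for all $\alpha$.

\paragraph{The noise.}
Let $T$ be a large constant, and assume that $t$ is so small that $\alpha_0:=T\mu\le1$. Define $y>0$ by $\alpha_0^{-p}y^2=T^{1/2}t^2$. Then $y$ is of order $T^{1/4+p/2}t^\gamma$. For large $T$, it follows that $M:=ny\ge nt_n^\gamma=n^{1/\min\{q,2\}}$. Let $\eps$ be symmetric and independent of $X$, with $|\eps|=M$ with probability $M^{-q}$ and $|\eps|=1$ otherwise. It satisfies \eqref{MOM} with $Q=2$ and $\sigma_0=1$.

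Let $F$ be the event that exactly one $|\eps_i|$ equals $M$. Since $M^{-q}\le1/n$, we have $\P[F]\ge nM^{-q}/e$. Since $M^2\ge n$, we have $y^2\le s^2\le2y^2$ on $F$. We now work on $F\cap\Omega_n\cap\{Z\le t^2\}$. The constants in the next two steps do not depend on $T$.

\paragraph{Small parameters.}
For $1/n\le\alpha\le\alpha_0$, \eqref{eq:g} gives $\norm{g_\alpha}_\pi^2\ge(cT^{1/2}-C)t^2>49t^2$ if $T$ is large. So the error exceeds $t$.

\paragraph{Large parameters.}
The norm $\norm{\hf_\alpha}_\cH$ is nonincreasing in $\alpha$. For $\alpha\ge\alpha_0$, \eqref{eq:energy} and \eqref{eq:QH} therefore give
\[
|\ip{\hf_\alpha}\xi_\pi|\le\sqrt\mu\,\norm{\hf_{\alpha_0}}_\cH\le T^{-1/2}\big(\norm{f_\star}_n+\ip\be{H_{\alpha_0}\be}_n^{1/2}\big)\le CT^{-1/4}t<t
\]
if $T$ is large. Since $\ip{f_\star}\xi_\pi=2t$, the error again exceeds $t$.

\paragraph{Collecting the terms.}
Fix such a $T$. By \eqref{eq:Ztail}, the event we have used has probability at least
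\[
cn^{1-q}t^{-\gamma q}-Cn^{1-q}t^{-q}-\P[\Omega_n^c].
\]
As $\gamma>1$, the first term dominates when $t$ is below a small constant.

\subsection{Proof of Proposition~\ref{prop:gcv}}

The noise satisfies \eqref{MOM} for any $q\in(1,\theta)$. By \eqref{eq:Ztail}, the event $\Omega_n\cap\{Z\le1\}$ has probability tending to one. So does the event $\frac1n\sum_j\ell_{1/n}(X_j)\le\frac32\cN(1/n)$, by Chebyshev's inequality and \eqref{LEV}. On their intersection, Lemma~\ref{lem:columns} gives $\tr H_{1/n}\le3\cN(1/n)$.

Since $\eps^2$ is in the normal domain of attraction of a stable law of index $\theta/2<1$, there is $a\ge1$ with $\P[|\be|\le an^{1/\theta}]\ge1/2$ for all $n$. The events
\[
F_i:=\Big\{X_i\in B,\quad|\eps_i|>an^{1/\theta},\quad\sum_{j\ne i}\eps_j^2\le a^2n^{2/\theta}\Big\}
\]
are disjoint, and the probability of their union stays bounded away from zero. We work on some $F_i$, intersected with the events above, and take $n$ large. Then $\eps_i^2\ge|\be|^2/2$ and
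\[
v:=\cN(1/n)s^2\ge cn^{p+2/\theta-2}\to\infty .
\]
By \eqref{eq:Z}, the choice $\eta\le1/L$ and Lemma~\ref{lem:columns},
\[
\ip\be{H_{1/n}\be}_n\ge\frac{\ell_{1/n}(X_i)\,\eps_i^2}{2n^2}-v-1\ge24v-1 .
\]
As $f_\star$ is bounded, we get $\ip\by{H_{1/n}\by}_n\ge23v$ and $\norm\by_n^2=(1+o(1))ns^2$. Using $(I-H)^2\preceq I-H$, we obtain
\[
\GCV(1/n)\le\big(\norm\by_n^2-23v\big)\big(1+7\cN(1/n)/n\big)\le\norm\by_n^2-15v .
\]
On the other hand, $\GCV(\widetilde\alpha)\ge\norm\by_n^2-2\ip\by{H_{\widetilde\alpha}\by}_n$. Hence $\widetilde\alpha$ is finite and, by \eqref{eq:QH},
\[
7v\le\ip\by{H_{\widetilde\alpha}\by}_n\le C\big(\cN(\widetilde\alpha)s^2+1\big).
\]
This forces $\widetilde\alpha\le C/n$, and so $V_{\widetilde\alpha}\ge cv$. By \eqref{eq:g}, $\norm{g_{\widetilde\alpha}}_\pi^2\ge cv-C$, whereas $\norm{b_{\widetilde\alpha}}_\pi\le\norm{f_\star}_\cH\le R$. The claim follows.

\section{Concentration bounds}\label{app:conc}

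\subsection{Quoted inequalities}

\begin{proposition}[Operator Bernstein inequality, see {\cite[Theorem 27]{FS}}]\label{prop:bern}
Let $\xi,\xi_1,\dots,\xi_n$ be independent and identically distributed self-adjoint Hilbert--Schmidt operators. Suppose that $\norm\xi\le b$ and $\E[\xi^2]\preceq W$ for a nonzero trace class operator $W$. Put $g:=\log(2e\tr(W)/\norm W)$. For $\tau\ge1$, with probability at least $1-2e^{-\tau}$,
\[
\Big\lVert\frac1n\sum_i\xi_i-\E\xi\Big\rVert\le\frac{4\tau bg}{3n}+\sqrt{\frac{2\tau\norm Wg}n}.
\]
\end{proposition}

\begin{proposition}[Fuk--Nagaev inequality \cite{EL}]\label{prop:fn}
Let $q>2$ and let $\xi_1,\dots,\xi_n$ be independent centered random vectors in a separable Hilbert space with finite $q$-th moments. Put $\Lambda:=\sup_{\norm u\le1}\sum_i\E\ip u{\xi_i}^2$. For all $x>0$,
\[
\P\Big[\Big\lVert\sum_i\xi_i\Big\rVert\ge2\,\E\Big\lVert\sum_i\xi_i\Big\rVert+x\Big]\le\exp\Big(-\frac{x^2}{3\Lambda}\Big)+\frac{C_q}{x^q}\sum_i\E\norm{\xi_i}^q .
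\]
\end{proposition}

If $v\ge\sum_i\E\norm{\xi_i}^2$, it follows that for all $x>0$,
\begin{equation}\label{eq:fn}
\P\Big[\Big\lVert\sum_i\xi_i\Big\rVert>x\Big]\le C\exp\Big(-\frac{cx^2}v\Big)+\frac C{x^q}\sum_i\E\norm{\xi_i}^q .
\end{equation}
This is the form used in \cite[Proposition 5.1]{MMMG}. We need it for real $q$ and for summands with different laws.

\begin{proposition}[Decoupling \cite{dlPM}]\label{prop:dec}
Let $\be$ have independent coordinates, let $\be'$ be an independent copy, and let $G$ have zero diagonal. There is a universal constant $C$ such that $\P[|\be^\top G\be|\ge x]\le C\,\P[C|\be'^\top G\be|\ge x]$ for all $x>0$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:chaos}(i)}

For $q=2$, apply Chebyshev's inequality with $\E(\be^\top G\be)^2\le2\sum_{i,j}G_{ij}^2\le2N$. Let $q>2$. By Proposition~\ref{prop:dec}, it suffices to treat $\be'^\top G\be$. Applying \eqref{eq:fn} conditionally on $\be$ gives
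\[
\P\big[|\be'^\top G\be|>x\big]\le\frac C{x^q}\sum_i\E|(G\be)_i|^q+C\,\E\exp\Big(-\frac{cx^2}{|G\be|^2}\Big).
\]
By the Marcinkiewicz--Zygmund and Minkowski inequalities, $\E|(G\be)_i|^q\le C|Ge_i|^q\le C(N/n)^{q/2}$. So the first term has the required order.

The last expectation equals $\P[\zeta|G\be|^2>cx^2]$, where $\zeta$ is an independent standard exponential variable. Conditionally on $\zeta$, apply \eqref{eq:fn} to $G\be=\sum_j\eps_jGe_j$. This bounds the probability by
\[
\frac{Cn(N/n)^{q/2}}{x^q}\,\E[\zeta^{q/2}]+C\,\E\exp\Big(-\frac{cx^2}{N\zeta}\Big).
\]
Splitting at $\zeta=\sqrt a$ shows that $\E e^{-a/\zeta}\le2e^{-\sqrt a}$ for $a>0$, which finishes the proof.

\subsection{Proof of Proposition~\ref{prop:chaos}(ii)}

Put $\chi:=\be^\top G\be$, $\Sigma:=|\be|^2$ and $a:=n^2t^2/N$. Note that $a\ge n^{2/q-1}\ge1$. The event to be bounded is
\[
F:=\Big\{|\chi|>\eta\,\frac Nn\,(\Sigma+a)\Big\}.
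\]

\paragraph{The tilted measure.}
For $u>0$, let $\varphi_i(u):=\E e^{-u\eps_i^2}$ and $\psi(u):=-\sum_i\log\varphi_i(u)$. Let $\E_u$ denote expectation under the density $e^{\psi(u)-u\Sigma}$. The coordinates remain independent under this density. Put $m_i:=\E_u\eps_i$ and $v_i:=\E_u\eps_i^2$, so that $\psi'=\sum_iv_i$.

Let $u\le1$. Since $\P[|\eps_i|\le2]\ge1/2$, we have $\varphi_i\ge e^{-4}/2$. The inequalities $x^{1-q/2}e^{-x}\le1$ and $1-e^{-x}\le x^{q/2}$ then give
\begin{equation}\label{eq:v}
v_i\le Cu^{q/2-1},\qquad\sum_i(1-\varphi_i)\le\psi\le C\sum_i(1-\varphi_i)\le Cnu^{q/2}.
\end{equation}
Because $\eps_i$ is centered, H\"older's inequality yields
\[
|m_i|=\varphi_i^{-1}\big|\E[\eps_i(1-e^{-u\eps_i^2})]\big|\le C(1-\varphi_i)^{1-1/q}.
\]
The map $x\mapsto x^{2-2/q}$ is concave, so the drift $m=(m_i)$ satisfies
\begin{equation}\label{eq:m}
|m|^2\le Cn^{2/q-1}\psi^{2-2/q}.
\end{equation}
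Expand $\chi$ around $m$. As $G$ has zero diagonal, the quadratic, linear and constant parts are orthogonal under $\E_u$. Therefore
\begin{equation}\label{eq:tilt}
\E_u\chi^2\le2\sum_{i,j}G_{ij}^2v_iv_j+4\sum_iv_i(Gm)_i^2+(m^\top Gm)^2 .
\end{equation}

\paragraph{Case 1: $a\le n^{2/q}$.}
This means $t^2\le Ns_0^2$, so the minimum in the claim equals $(s_0/t)^2$. By \eqref{eq:v}, \eqref{eq:tilt} and the assumptions on $G$,
\[
\E_u\chi^2\le C\,\frac Nn\,\psi'(u)\big(u^{q/2-1}+|m|^2\big)+|m|^4 .
\]
We also have $(\Sigma+a)^{-1}\le2\int_0^{1/a}e^{-u\Sigma}\,du$, and so
\[
\E\frac{\chi^2}{\Sigma+a}\le2\int_0^{1/a}e^{-\psi(u)}\,\E_u\chi^2\,du .
\]
We bound the three resulting integrals. First, $\psi'e^{-\psi}=\E[\Sigma e^{-u\Sigma}]$. Since $2-q\le q$, Jensen's inequality gives
\[
\int_0^\infty\psi'e^{-\psi}u^{q/2-1}\,du=\Gamma(q/2)\,\E\Sigma^{1-q/2}\le C\big(\E\Sigma^{q/2}\big)^{(2-q)/q}\le Cn^{2/q-1}.
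\]
Second, \eqref{eq:m} and the substitution $x=\psi(u)$ give
\[
\int_0^{1/a}\psi'e^{-\psi}|m|^2\,du\le Cn^{2/q-1}\int_0^\infty x^{2-2/q}e^{-x}\,dx\le Cn^{2/q-1}.
\]
Third, \eqref{eq:m} shows that $e^{-\psi}|m|^4\le Cn^{4/q-2}$. Using $t\ge s_0$, we arrive at
\[
\E\frac{\chi^2}{\Sigma+a}\le C\Big(Ns_0^2+\frac{n^{4/q-2}}a\Big)=CNs_0^2\Big(1+\frac{s_0^2}{t^2}\Big)\le CNs_0^2 .
\]
On $F$, we have $\chi^2/(\Sigma+a)>\eta^2(N/n)^2a=\eta^2Nt^2$. Markov's inequality gives $\P[F]\le C\eta^{-2}(s_0/t)^2$.

\paragraph{Case 2: $a>n^{2/q}$.}
Now the minimum equals $N^{q-1}(s_0/t)^{2q}$. For $u\le1/a$ we have $nu^{q/2}\le1$. By \eqref{eq:v} and \eqref{eq:m}, $|m|^2\le Cnu^{q-1}\le Cu^{q/2-1}$. Since $\norm G^2\le\sum_{i,j}G_{ij}^2\le N$, \eqref{eq:tilt} gives $\E_u\chi^2\le CNu^{q-2}$. From $(\Sigma+a)^{-2}\le4\int_0^{1/a}ue^{-u\Sigma}\,du$ and $\psi\ge0$, we obtain
\[
\E\frac{\chi^2}{(\Sigma+a)^2}\le CN\int_0^{1/a}u^{q-1}\,du\le CNa^{-q}.
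\]
Markov's inequality gives $\P[F]\le C\eta^{-2}n^2N^{-1}a^{-q}=C\eta^{-2}N^{q-1}(s_0/t)^{2q}$, as claimed.

\section{Mat\'ern kernels}\label{app:matern}

Let $k$ be a Mat\'ern kernel on $[0,1]^d$, so that $\cH$ is the Sobolev space of some order $m>d/2$ with an equivalent norm. The kernel is continuous and positive, which gives \eqref{POS}. Let the density of $\pi$ be bounded away from zero and infinity, and put $p:=d/(2m)$. We use the variational formula (see e.g.\ \cite{PBV})
\[
\ell_\alpha(x)=\sup_{f\in\cH\setminus\{0\}}\frac{f(x)^2}{\norm f_\pi^2+\alpha\norm f_\cH^2}.
\]
The upper bound in \eqref{LEV} follows from the interpolation inequality $\norm f_\infty\le C\norm f_\pi^{1-p}\norm f_\cH^p$. For the lower bound, let $f$ be a smooth bump of height one and width $r\le1$ centered at $x$. Then $\norm f_\pi^2\le Cr^d$ and $\norm f_\cH^2\le Cr^{d-2m}$. The choice $r=\alpha^{1/(2m)}$ gives $\ell_\alpha(x)\ge c\alpha^{-p}$.

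For Proposition~\ref{prop:gcv}, let the density equal $\varrho\in(0,1)$ on one half of the cube and $2-\varrho$ on the other. Then $\cC$ is dominated by twice the covariance operator of the uniform distribution, so $\cN(\alpha)\le C\alpha^{-p}$ with $C$ independent of $\varrho$. Let $B$ be a closed cube in the interior of the first half. For $x\in B$ and small $\alpha$, a bump of width $r=(\alpha/\varrho)^{1/(2m)}$ is supported in that half. It gives $\ell_\alpha(x)\ge c\varrho^{p-1}\alpha^{-p}$ with $c$ independent of $\varrho$. For sufficiently small $\varrho$, this exceeds $100\,\cN(\alpha)$.

\end{document}
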